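# Filter smoothness, embedding index and the exact limits of distributed spectral algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed spectral algorithm averages kernel estimators computed on $m$ disjoint parts of a sample of size $N$. Guo, Lin and Zhou proved that it attains the minimax rate $N^{-2r/(2r+\beta)}$ if $m\le N^{\min\{2,2r-1\}/(2r+\beta)}$, where $r$ measures regularity and $\beta$ capacity. We determine the exact limit on $m$ in terms of two further quantities, the Hölder smoothness of the filter function and the embedding index of the kernel. Up to this limit, with no logarithmic loss, the minimax rate holds in expectation and with optimal exponential confidence. Beyond it, no choice of the regularization parameter restores the rate. For Sobolev kernels and $r>1$, spectral cut-off is guaranteed $N^{2/(2r+\beta)}$ machines, while Landweber iteration admits $N^{(r+1)/(2r+\beta)}$. At the standard regularization parameter, the latter limit is exact for every individual nonzero regression function.

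Keywords: distributed learning, spectral algorithm, filter function, embedding index, learning rate

## 1. Introduction

A simple way to run a kernel method on a large sample is to split the sample, solve a small problem on each part, and average the solutions. Averaging reduces variance but leaves bias unchanged, so the number of parts cannot be arbitrary. This paper asks how the largest admissible number depends on the regularization method and on the kernel.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, scaled so that $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(\cdot,x)$. The sample $D=\{(x_i,y_i)\}_{i=1}^N$ consists of independent draws from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. With
$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad L_{K,D}f=\frac1{|D|}\sum_{(x,y)\in D}f(x)K_x,$$
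the spectral algorithm with filter function $g_\lambda$ returns
$$f_{D,\lambda}=g_\lambda(L_{K,D})\frac1{|D|}\sum_{(x,y)\in D}yK_x.\tag{1}$$
For a partition $D=D_1\cup\dots\cup D_m$ fixed in advance, its distributed version is
$$\overline f_{D,\lambda}=\sum_{j=1}^m\frac{|D_j|}{N}f_{D_j,\lambda}.\tag{2}$$
We describe filters by their residuals $\psi_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$.

**Example 1 (iterative methods).** Landweber iteration has $\psi_\lambda(\sigma)=(1-\sigma)^t$ with $\lambda=1/t$. Iterated Tikhonov regularization of order $p$ has $\psi_\lambda(\sigma)=(1+\sigma/\lambda)^{-p}$.

**Example 2 (Riesz means).** For $0\le\theta<1$, take $\psi_\lambda(\sigma)=(1-\sigma/\lambda)^\theta$ if $\sigma<\lambda$, and $0$ otherwise. The order $\theta=0$ is spectral cut-off.

The main theorem of Guo, Lin and Zhou [7] sees a filter only through its qualification, so it treats Landweber iteration and spectral cut-off alike. They ask whether conditions on the filter can improve their estimate. We show that the smoothness of the filter changes the admissible number of machines by a power of $N$, and we compute that power for every embedding index.

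## 2. Main results

We first describe the filters, then state the error bounds, and finally show that the restriction on $m$ is necessary. The regularity parameter $r\ge1/2$ is fixed throughout, and $0<\lambda\le1$.

### 2.1. Filter functions and their smoothness

We consider Borel functions $g_\lambda$ such that, for a constant $b\ge1$,
$$|g_\lambda(\sigma)|\le\frac b{\lambda+\sigma},\qquad|\psi_\lambda(\sigma)|\le b\Big(\frac\lambda{\lambda+\sigma}\Big)^r,\qquad0\le\sigma\le1.\tag{3}$$
Up to the value of $b$, this is the requirement in [7] that the qualification be at least $r$.

**Definition 1.** The filter has *smoothness* $\theta\in[0,1]$ if
$$\psi_\lambda(\sigma)=(1+\sigma/\lambda)^{-r}\,G_\lambda\big(\log(1+\sigma/\lambda)\big),\qquad0\le\sigma\le1,\tag{4}$$
with $G_\lambda:\mathbf R\to[-b,b]$. For $0<\theta<1$ we also require $|G_\lambda(u)-G_\lambda(v)|\le b|u-v|^\theta$. For $\theta=1$ we require $G_\lambda\in C^2$ and $|G_\lambda'|,|G_\lambda''|\le b$.

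Every filter satisfying (3) has smoothness $0$. It suffices to check the bounds on $[0,\log(1+1/\lambda)]$ and extend $G_\lambda$, enlarging $b$. Differentiating $G_\lambda$ amounts to applying $(\lambda+\sigma)\partial_\sigma$. Thus Landweber iteration and iterated Tikhonov regularization of order $p\ge r$ have smoothness $1$. The Riesz mean of order $\theta$ has smoothness $\theta$.

### 2.2. Optimal rates with exponential confidence

We assume
$$E\big[e^{s(y-f_\rho(x))}\,\big|\,x\big]\le e^{s^2M^2/2},\qquad s\in\mathbf R,\tag{5}$$
which holds if $|y|\le M$, and the regularity condition
$$f_\rho=L_K^ru_\rho,\qquad\|u_\rho\|_\rho\le U.\tag{6}$$
Let $\mathcal N_x(\mu)=\langle K_x,(L_K+\mu)^{-1}K_x\rangle_K$. Its mean is the effective dimension $\mathcal N(\mu)=\mathrm{Tr}(L_K(L_K+\mu)^{-1})$. For some $0<\beta\le\alpha\le1$ we assume
$$\mathcal N(\mu)\le C_0\mu^{-\beta},\qquad\mathcal N_x(\mu)\le C_0\mu^{-\alpha}\ \text{ almost surely},\qquad0<\mu\le1.\tag{7}$$
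We call $\alpha$ the embedding index. The value $\alpha=1$ is always admissible, so the case $\alpha=1$, $\theta=0$ uses only the hypotheses of [7].

Let $(\lambda_i,e_i)$ be the eigenpairs of $L_K$ with $\lambda_i>0$, normalized in $L^2_{\rho_X}$. In the single borderline case $\beta<\alpha<1$, $r=1+\alpha/2$, we also assume the slightly stronger form
$$\sum_i\lambda_i^\alpha e_i(x)^2\le C_0\quad\text{almost surely}.\tag{8}$$

**Example 3 (Sobolev kernels).** Let $\mathcal H_K=H^s([0,1]^d)$ with equivalent norms and $s>d/2$, as for Matérn kernels. Let $\rho_X$ have a density bounded above and away from zero. Then, uniformly in $x$,
$$\mathcal N_x(\mu)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+\mu\|f\|_K^2}\asymp\mu^{-d/(2s)}.$$
The upper bound is the Gagliardo–Nirenberg inequality, and a bump of width $\mu^{1/(2s)}$ gives the lower bound. Hence $\alpha=\beta=d/(2s)$.

Define
$$\omega=\max\Big\{0,\ \frac{\beta(r-1)}\alpha,\ r-1-\frac{\alpha-\beta}2\Big\},\qquad\gamma=\alpha+\frac{2\omega}{1+\theta}.\tag{9}$$
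We measure errors by $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2$, which controls prediction and reconstruction together. The next two results are proved in section 6.

**Theorem 1.** *Assume (3) and (5)–(7), with (8) in the borderline case. Let the filter have smoothness $\theta$, and let $|D_j|\ge c_0\lambda^{-\alpha}$ for all $j$, where $c_0>0$ is arbitrary. For $0<\delta<1$, with confidence at least $1-\delta$,*
$$\|\overline f_{D,\lambda}-f_\rho\|_\lambda\le C\Big\{\lambda^r+\mathcal E+\frac{\mathcal E^2}{\sqrt\lambda}+\lambda^{r-\omega}\sum_{j=1}^m\frac{|D_j|}N\big(|D_j|\lambda^\alpha\big)^{-\frac{1+\theta}2}\Big\},\tag{10}$$
*where $\mathcal E^2=(\mathcal N(\lambda)+\log(5/\delta))/N$. The constant $C$ depends only on $r,\alpha,\beta,\theta,b,M,U,C_0,c_0$.*

From now on $\lambda_*=N^{-1/(2r+\beta)}$.

**Corollary 1.** *Let the filter and $\rho$ be as in theorem 1, let $\lambda\asymp\lambda_*$, and let $|D_j|\ge c_0\lambda_*^{-\gamma}$ for all $j$. For subsets of equal size this means*
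$$m=\mathcal O\big(N^{1-\frac\gamma{2r+\beta}}\big).\tag{11}$$
*If $\log(5/\delta)\le N\lambda_*$, then with confidence at least $1-\delta$,*
$$\|\overline f_{D,\lambda}-f_\rho\|_\lambda^2\le C\Big(N^{-\frac{2r}{2r+\beta}}+\frac{\log(5/\delta)}N\Big).\tag{12}$$
*Moreover, $E\|\overline f_{D,\lambda}-f_\rho\|_\lambda^2=\mathcal O(N^{-2r/(2r+\beta)})$.*

The rate is minimax optimal [3]. By (12), it holds outside an event of probability $5\exp(-N^{\beta/(2r+\beta)})$.

**Remark 1.** This exponent of $N$ in the failure probability is optimal for all estimators. Take a one-point space, $K=1$, and $y=\pm1$ with mean $\varepsilon$ or $-\varepsilon$, where $\varepsilon\le1/2$. The Kullback–Leibler divergence is at most $4\varepsilon^2$. By [22, theorem 2.2], any estimator errs by at least $\varepsilon$ with probability at least $\frac14e^{-4N\varepsilon^2}$ under one of the two laws. Now take $\varepsilon\asymp\lambda_*^r$.

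**Remark 2.** Suppose that machine $j$ uses spectral cut-off at the level $s_j\lambda$, where the $s_j$ are drawn independently from a smooth density supported in $[1,2]$. Then theorem 1 holds with $\theta=1$. Indeed, smoothness enters the proof only through the expectation in proposition 2. That expectation depends only on the mean residual $\mathrm{Prob}[s_j\lambda>\sigma]$, which has smoothness $1$.

### 2.3. Necessity of the restriction

Here the subsets have equal size $n=N/m$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ on finite input spaces that satisfy (5)–(8) with $M=U=C_0=1$. The following theorems are proved in section 7.

**Theorem 2.** *Let $g_\lambda$ be the Riesz mean of order $\theta\in[0,1)$, or let $g_\lambda$ be any filter satisfying (3) and put $\theta=1$. Suppose that, for some sequences $m=m_N$ and $\lambda=\lambda_N\in(0,1]$,*
$$\sup_{\mathcal P}E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2=\mathcal O\big(N^{-\frac{2r}{2r+\beta}}\big).$$
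*Then (11) holds.*

Thus (11) is sharp for all $r,\alpha,\beta,\theta$, and no filter admits a larger order of $m$ than Landweber iteration. The examples behind theorem 2 vary with $N$. For Sobolev kernels no such worst case is needed.

**Theorem 3.** *Let $K$ and $\rho_X$ be as in example 3, and let $r>1$. Fix any $\rho$ with this marginal that satisfies (5), (6) and $f_\rho\ne0$. Let the filter satisfy (3), have smoothness $1$ and have $\psi_\lambda\ge0$. If $\lambda\asymp\lambda_*$, then*
$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2=\mathcal O\big(N^{-\frac{2r}{2r+\beta}}\big)\quad\Longleftrightarrow\quad m=\mathcal O\big(N^{\frac{r+1}{2r+\beta}}\big).$$

## 3. Related work and discussion

Distributed Tikhonov regularization was analyzed in [23] under conditions on the eigenfunctions, and in [11] without them. General filters were treated in [7] and, independently, by Mücke and Blanchard [16], who also considered stronger norms. The preprint version of [16] lists necessary conditions on $m$ and the case of high regularity as open problems. Lin and Cevher [10] enlarged the range of $m$ for $r\le1$. For gradient descent with large $r$, improvements were obtained by Lin and Zhou [13] and recently, with robust losses, by Meng, Mao and Guo [14].

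The table lists exponents $e$ for which $m\le N^{e/(2r+\beta)}$ gives the optimal rate in expectation. Logarithmic and arbitrarily small polynomial losses in the earlier results are ignored.

| | $\frac12\le r\le1$ | $1<r\le\frac32$ | $r>\frac32$ |
|---|---|---|---|
| [7] | $2r-1$ | $2r-1$ | $2$ |
| [10] | $2r+\beta-1$ | $2r+\beta-2$ | $1+\beta$ |
| [14], gradient descent | $2r+\frac\beta2-1$ | $2r-1$ | $\max\{2,r+\frac{\beta-1}2\}$ |
| Here, $\alpha=1$, $\theta=0$ | $2r+\beta-1$ | $2r-1+\beta(3-2r)$ | $2$ |
| Here, $\alpha=1$, $\theta=1$ | $2r+\beta-1$ | $2r-1+\beta(2-r)$ | $r+\frac{\beta+1}2$ |
| Here, $\alpha=\beta$, any $\theta$ | $2r$ | $\frac{2(1+\theta r)}{1+\theta}$ | $\frac{2(1+\theta r)}{1+\theta}$ |

For instance, consider Landweber iteration in $H^1([0,1])$ with $r=2$. The earlier rows allow $N^{4/9}$ machines, while the exact limit is $N^{2/3}$. The last row at $r=1/2$ agrees with the limit that Shang and Cheng [21] found, up to logarithms, for smoothing splines. We know of no earlier necessary condition that involves the smoothness of the filter or a general embedding index.

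Earlier bounds with logarithmic dependence on $1/\delta$ need fewer machines than bounds in expectation. Both [12] and [14] require $m\le N^{(2r+\beta-1)/(4r+2\beta)}$, up to logarithms. They multiply the error by $\log^2(8/\delta)$ and $\log^6(48/\delta)$ respectively. Corollary 1 holds in the full range (11), and its confidence term is additive, in the spirit of [4]. For $m=1$ it also sharpens [7, theorem 2], which carries the factor $\log^4(6/\delta)$. Unlike [10], we do not treat $r<1/2$.

Several of our tools are borrowed. The split into a noise term and a conditional mean follows [7]. Conditions like the second half of (7) and (8) appear in [5, 20]. Lemma 2 adapts the golfing scheme of Gross [6] and is related to multilevel Monte Carlo approximation [9]. Mourtada and Rosasco [15] obtained logarithm-free bounds in expectation for ridge regression, with $\alpha=1$, by leaving out one sample. The dyadic treatment of Hölder functions of operators follows Aleksandrov and Peller [1]. The role of second order bias in averaging is familiar from parametric problems [19].

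## 4. Averaged inverse operators for bounding norms

The analysis in [7] compares $(L_{K,D_j}+\lambda)^{-1}$ with $(L_K+\lambda)^{-1}$ in operator norm on each machine. When $|D_j|\asymp\lambda^{-\alpha}$, a comparison with a bounded constant may fail on most machines. We show that it still holds in each fixed direction, and that it holds in operator norm after averaging.

In sections 4–6, unmarked norms and inner products are those of $\mathcal H_K$, and $c,C>0$ depend only on the parameters listed in theorem 1. Write $T=L_K$, let $\hat T$ be the empirical operator of a sample of size $n$, and put
$$\Delta=T-\hat T,\quad R(\mu)=(T+\mu)^{-1},\quad\hat R(\mu)=(\hat T+\mu)^{-1},\quad R=R(\lambda),\quad\hat R=\hat R(\lambda).$$
A subscript $j$ refers to $D_j$, with $n_j=|D_j|$ and $p_j=n_j/N$. We call $w$ *normalized* if $\langle w,Rw\rangle=1$. Then $\|f\|_\lambda$ is the supremum of $\langle w,f\rangle$ over normalized $w$.

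By (6), $f_\rho=T^{r-1/2}v_\rho$ with $\|v_\rho\|\le U$. In particular $\|R^{r-1/2}f_\rho\|\le U$. We also use that $A\mapsto A^s$ is operator monotone and concave for $0\le s\le1$ [2].

**Lemma 1.** *Let $\xi_i$ be finitely many independent centered random elements of a separable Hilbert space.*

*(a) If $\|\xi_i\|\le B$ and $\sum E\|\xi_i\|^2\le V$, then $\mathrm{Prob}[\|\sum\xi_i\|\ge u]\le2\exp(-u^2/(2V+2Bu/3))$.*

*(b) If $E\exp(\|\xi_i\|^2/a_i^2)\le2$, then $\mathrm{Prob}[\|\sum\xi_i\|\ge u]\le2\exp(-u^2/(4\sum a_i^2))$.*

*(c) Let $\xi_i=\varepsilon_iv_i$, with fixed vectors $v_i$ and $Ee^{s\varepsilon_i}\le e^{s^2M^2/2}$ for all $s$. Put $\Sigma=\sum v_i\otimes v_i$. With confidence $1-e^{-t}$, $\|\sum\xi_i\|^2\le M^2(2\,\mathrm{Tr}\,\Sigma+3t\|\Sigma\|)$.*

**Proof.** By [18, theorem 3.1], for all $s>0$ the probability in (a) and (b) is at most $2e^{-su}\prod_iE(e^{s\|\xi_i\|}-s\|\xi_i\|)$. Part (a) is the usual Bernstein consequence. In (b) each factor is at most $e^{s^2a_i^2}$: use $e^x-x\le e^{x^2}$ if $sa_i\le1$, and $sx\le s^2a_i^2/4+x^2/a_i^2$ otherwise. Part (c) follows from the bound $M^2(\mathrm{Tr}\,\Sigma+2\sqrt{t\,\mathrm{Tr}\,\Sigma^2}+2t\|\Sigma\|)$ of [8]. □

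**Lemma 2.** *There are $C_1\ge2$ and $c_1>0$ such that, for all $n\ge1$, $0<\mu\le1$ and $w\in\mathcal H_K$,*
$$\mathrm{Prob}\big[\langle w,\hat R(\mu)w\rangle>C_1\langle w,R(\mu)w\rangle\big]\le C_1e^{-c_1n\mu^\alpha}.$$

**Proof.** We may assume that $\langle w,R(\mu)w\rangle=1$ and that $n\mu^\alpha$ exceeds a large constant. Put $\mu_k=2^k\mu$, and let $J$ be the first index with $\mu_J\ge1$. Choose disjoint batches of the sample with sizes
$$\nu_k=\lfloor(1-2^{-\alpha/2})\,2^{-\alpha k/2}n\rfloor\ge c\,2^{-\alpha k/2}n,\qquad1\le k\le J.$$
Denote their empirical operators by $T^{(k)}$. Starting from $w_0=w$, define
$$u_k=R(\mu_{k-1})w_{k-1},\qquad w_k=(T-T^{(k)})u_k,\qquad a_k=\|R(\mu_k)^{1/2}w_k\|.$$
With $S_k=T^{(k)}+\mu_{k-1}$ we have $S_ku_k=w_{k-1}-w_k$. Hence
$$w=w_J+\sum_{k=1}^JS_ku_k.\tag{13}$$

Condition on the first $k-1$ batches and put $F=C_0\mu_{k-1}^{-\alpha}$. The vector $u_k(x)R(\mu_{k-1})^{1/2}K_x$ has norm at most $Fa_{k-1}$ and second moment at most $Fa_{k-1}^2$. By lemma 1(a),
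$$a_k\le\|R(\mu_{k-1})^{1/2}w_k\|\le a_{k-1}/2\tag{14}$$
except with probability $2\exp(-c\nu_k/F)\le2\exp(-c'n\mu^\alpha2^{\alpha k/2})$. These probabilities sum to at most $Ce^{-cn\mu^\alpha}$.

Suppose that (14) holds for all $k$. Then $a_k\le2^{-k}$ and $\langle u_k,S_ku_k\rangle=\langle u_k,w_{k-1}-w_k\rangle\le\frac32a_{k-1}^2$. Moreover,
$$S_k\preceq\max\{n/\nu_k,2^{k-1}\}(\hat T+\mu)\preceq C2^k(\hat T+\mu).$$
It follows that $\|\hat R(\mu)^{1/2}S_ku_k\|^2\le C2^k\langle u_k,S_ku_k\rangle\le C2^{-k}$. Finally, $\|\hat R(\mu)^{1/2}w_J\|^2\le\mu^{-1}(1+\mu_J)4^{-J}\le2$. The triangle inequality in (13) completes the proof. □

For $\mathcal I\subseteq\{1,\dots,n\}$, put $\hat R^{\mathcal I}=(\lambda+\frac1n\sum_{i\in\mathcal I}K_{x_i}\otimes K_{x_i})^{-1}$. Note that $\hat R\preceq\hat R^{\mathcal I}$.

**Lemma 3.** *Let $n\ge c_0\lambda^{-\alpha}$, let $w$ be normalized, and let $|\mathcal I|\ge\lfloor n/2\rfloor$. With $c_2=c_1/(2C_1)$,*
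$$E\langle w,\hat R^{\mathcal I}w\rangle^2\le C,\qquad E\exp\big(c_2n\lambda\langle w,\hat Rw\rangle\big)\le e^{Cn\lambda}.$$
*In particular $E\hat R^{\mathcal I}\preceq CR$.*

**Proof.** Let $Q=\langle w,\hat Rw\rangle$. For $1\le s\le1/\lambda$ we have $\hat R\preceq s\hat R(s\lambda)$ and $R(s\lambda)\preceq R$. Lemma 2 gives
$$\mathrm{Prob}[Q>C_1s]\le C_1e^{-c_1n(\lambda s)^\alpha}.$$
The probability is zero for $s>1/\lambda$, because $Q\le2/\lambda$. Hence $EQ^2\le C$.

If $n\ge2$, then $|\mathcal I|\ge n/3$, and $\hat R^{\mathcal I}$ is at most three times the regularized inverse for the subsample $\mathcal I$. The first claim follows. If $n=1$, then $\lambda^\alpha\ge c_0$ and the claim is trivial.

Put $\tau=c_2n\lambda$. Since $\lambda s\le(\lambda s)^\alpha$ for $s\le1/\lambda$,
$$Ee^{\tau Q}\le e^{C_1\tau}+C_1^2\tau\int_1^{1/\lambda}e^{-c_1n(\lambda s)^\alpha/2}\,ds\le e^{C_1\tau}+C\tau\le e^{C'\tau}.\qquad\square$$

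**Proposition 1.** *Let $n_j\ge c_0\lambda^{-\alpha}$ for all $j$, and let $\overline R=\sum_jp_j\hat R_j$. With confidence at least $1-e^{-t}$,*
$$\overline R\preceq\Gamma R,\qquad\Gamma=C\Big(1+\frac{\mathcal N(\lambda)+t}{N\lambda}\Big).\tag{15}$$

**Proof.** For normalized $w$, independence and lemma 3 give $E\exp(c_2N\lambda\langle w,\overline Rw\rangle)\le e^{CN\lambda}$.

Let $\mathcal H_1$ be spanned by the eigenvectors of $T$ with eigenvalues at least $\lambda$. Its dimension is at most $2\mathcal N(\lambda)$. In the norm $\|R^{1/2}\cdot\|$, its unit sphere has a $\frac12$-net of at most $5^{2\mathcal N(\lambda)}$ points. Markov's inequality and a union bound give $\langle w,\overline Rw\rangle\le C(1+(\mathcal N(\lambda)+t)/(N\lambda))$ on the net, with confidence $1-e^{-t}$. Passing to the sphere costs a factor $4$.

For $w\perp\mathcal H_1$ we always have $\langle w,\overline Rw\rangle\le\|w\|^2/\lambda\le2\langle w,Rw\rangle$. Both subspaces are invariant under $R$, so splitting a general $w$ costs a further factor $2$. □

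## 5. Deriving bias bounds for spectral algorithms

The bias of a local estimator is $-E\psi_\lambda(\hat T)f_\rho$. In this section $r>1$, $n\ge c_0\lambda^{-\alpha}$ and $\epsilon=(n\lambda^\alpha)^{-1/2}$.

Let $k=\lceil r\rceil-1$ and $h_l=R^lf_\rho$. Then $\|h_l\|_\rho\le U$ for $l\le k$. Iterating $h_{l-1}=(\hat T+\lambda)h_l+\Delta h_l$ gives
$$f_\rho=(\hat T+\lambda)^kh_k+\sum_{l=1}^k(\hat T+\lambda)^{l-1}\Delta h_l.\tag{16}$$
For $h\in\mathcal H_K$, put $V(h)=\int h(x)^2\mathcal N_x(\lambda)\,d\rho_X$. We have $\Delta h=\frac1n\sum_i\xi_i$, where $\xi_i=Th-h(x_i)K_{x_i}$ is centered and $E\|R^{1/2}\xi_i\|^2\le V(h)$.

**Lemma 4.** *For $1\le l\le k$, $\ \lambda^l\sqrt{V(h_l)/n}\le C\lambda^{r-\omega}\epsilon$.*

**Proof.** The bound $V(h_l)\le C_0U^2\lambda^{-\alpha}$ suffices if $l\ge2$, because $r-\omega\le3/2$. It also suffices if $\alpha=\beta$, when $r-\omega=1$.

Let $l=1$, $\alpha>\beta$ and $\mu=\lambda^{1-\beta/\alpha}$. Write $h_1=\sum_i\lambda_i^{r-1}a_ie_i$ with $\sum a_i^2\le U^2$. Split $h_1=h'+h''$ according to $\lambda_i<\mu$ or $\lambda_i\ge\mu$. Then $\|h'\|_\rho\le U\mu^{r-1}$.

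By (7), $\sum_{\nu\le\lambda_i\le2\nu}e_i(x)^2\le2C_0\nu^{-\alpha}$. Summing over dyadic $\nu$ gives, almost surely,
$$h''(x)^2\le U^2\sum_{\lambda_i\ge\mu}\lambda_i^{2r-2}e_i(x)^2\le C\max\{1,\mu^{2r-2-\alpha}\}.$$
When $2r-2=\alpha$ we use (8) instead, or $K(x,x)\le1$ if $\alpha=1$. Since $\lambda^{-\beta}=\lambda^{-\alpha}\mu^\alpha$,
$$V(h_1)\le C\lambda^{-\alpha}\mu^{2r-2}+C\lambda^{-\beta}\max\{1,\mu^{2r-2-\alpha}\}\le C\lambda^{-\alpha}\mu^{\min\{\alpha,2r-2\}}.$$
By (9), the last power of $\mu$ equals $\lambda^{2(r-1-\omega)}$. □

**Lemma 5.** *We have $E\|\hat R^{1/2}\Delta h\|^2\le CV(h)/n$ for every $h\in\mathcal H_K$, and $E\|\hat R^{r-k-1/2}h_k\|^2\le C$.*

**Proof.** Divide the indices into two sets $\mathcal I,\mathcal I'$, each of size at least $\lfloor n/2\rfloor$. The operator $\hat R^{\mathcal I'}$ dominates $\hat R$ and is independent of $\sum_{i\in\mathcal I}\xi_i$. By lemma 3, $E\|\hat R^{1/2}\sum_{i\in\mathcal I}\xi_i\|^2\le CnV(h)$. The same holds for $\mathcal I'$, which proves the first claim.

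Let $s=2(r-k)-1\in(-1,1]$. If $s\ge0$, concavity gives $E\hat R^s\preceq(E\hat R)^s\preceq CR^s$. If $s<0$, it gives $E(\hat T+\lambda)^{-s}\preceq(T+\lambda)^{-s}$. It remains to note that $\|R^{s/2}h_k\|=\|R^{r-1/2}f_\rho\|\le U$. □

The next lemma gains a factor $\epsilon$ from smoothness. Put $Z=\lambda\hat R$. Square brackets denote divided differences.

**Lemma 6.** *Let $w$ be normalized, and let $\Psi\in C^2(\mathbf R)$ satisfy $|\Psi^{(i)}|\le A\Omega^i$ for $i=0,1,2$. Then*
$$|E\langle w,\Psi(Z)\Delta h\rangle|\le CA\Omega\,\epsilon\,\lambda\sqrt{V(h)/n}.$$

**Proof.** Let $\hat R^{(i)}=\hat R^{\mathcal I}$ with $\mathcal I=\{1,\dots,n\}\setminus\{i\}$, and let $Z_i=\lambda\hat R^{(i)}$. Since $Z_i$ is independent of $\xi_i$,
$$E\langle w,\Psi(Z)\Delta h\rangle=\frac1n\sum_iE\langle w,(\Psi(Z)-\Psi(Z_i))\xi_i\rangle.\tag{17}$$
The operators $Z$ and $Z_i$ have finite spectra. Their spectral projections $P_z$ and $P'_u$ satisfy
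$$P_z(\Psi(Z)-\Psi(Z_i))P'_u=\Psi[z,u]\,P_z(Z-Z_i)P'_u,\qquad Z-Z_i=-\frac\lambda n\hat R(K_{x_i}\otimes K_{x_i})\hat R^{(i)}.$$
Put $F_i(u)=\sum_z\Psi[z,u]\langle w,P_z\hat RK_{x_i}\rangle$ for $u\in\mathbf R$. Then
$$|\langle w,(\Psi(Z)-\Psi(Z_i))\xi_i\rangle|=\frac\lambda n\Big|\sum_uF_i(u)\langle K_{x_i},\hat R^{(i)}P'_u\xi_i\rangle\Big|\le\frac\lambda n\|F_i\|_\infty H_i,\tag{18}$$
where $H_i^2=\langle K_{x_i},\hat R^{(i)}K_{x_i}\rangle\langle\xi_i,\hat R^{(i)}\xi_i\rangle$. Condition on $x_i$ and apply the Cauchy–Schwarz inequality and lemma 3. This gives $EH_i^2\le C\lambda^{-\alpha}V(h)$.

To bound $F_i$, use $\hat R\hat T\hat R\preceq\hat R$ to get
$$\frac1n\sum_iF_i(u)^2\le\sum_z\Psi[z,u]^2\,\|P_z\hat R^{1/2}w\|^2.$$
The same holds for $F_i'$ with $\partial_u\Psi[z,u]$. Both $|\Psi[z,u]|$ and $\Omega^{-1}|\partial_u\Psi[z,u]|$ are at most $A\min\{\Omega,2/|z-u|\}$. The square of this bound has integral $8A^2\Omega$ in $u$. Since $\|F\|_\infty^2\le\int_{\mathbf R}(\Omega F^2+\Omega^{-1}F'^2)$,
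$$\frac1n\sum_i\|F_i\|_\infty^2\le16A^2\Omega^2\langle w,\hat Rw\rangle.$$
The right side has expectation at most $CA^2\Omega^2$. Insert (18) into (17) and apply the Cauchy–Schwarz inequality. □

**Proposition 2.** *If the filter has smoothness $\theta$, then*
$$\|E\psi_\lambda(\hat T)f_\rho\|_\lambda\le C\big(\lambda^r+\lambda^{r-\omega}\epsilon^{1+\theta}\big).$$

**Proof.** Apply $\psi_\lambda(\hat T)$ to (16) and pair with a normalized $w$. By (3), the first term is at most $b\lambda^r\|\hat R^{1/2}w\|\,\|\hat R^{r-k-1/2}h_k\|$. Its expectation is at most $C\lambda^r$ by lemmas 3 and 5.

Fix $l$ and put $\varrho=r-l>0$. By (4), the $l$th term of the sum has expectation $\lambda^{l-1}\Lambda(G_\lambda)$, where
$$\Lambda(G)=E\langle w,Z^{1+\varrho}G(-\log Z)\Delta h_l\rangle.$$
Put $v=\lambda\sqrt{V(h_l)/n}$. By lemma 4 it suffices to prove $|\Lambda(G_\lambda)|\le Cv\epsilon^\theta$.

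For every bounded $G$, lemmas 3 and 5 give
$$|\Lambda(G)|\le\lambda\|G\|_\infty E\big[\|\hat R^{1/2}w\|\,\|\hat R^{1/2}\Delta h_l\|\big]\le Cv\|G\|_\infty.\tag{19}$$
This settles $\theta=0$.

Next let $|G^{(i)}|\le A\Omega^i$ for $i=0,1,2$, with $\Omega\ge1$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{a\ge0}\chi(u-a)=1$ for $u\ge0$. Extend the functions
$$\Psi_a(z)=z^{1+\varrho}G(-\log z)\chi(-\log z-a),\qquad a=0,1,\dots,$$
by zero to $z\le0$. They satisfy $|\Psi_a^{(i)}|\le CAe^{-a(1+\varrho)}(\Omega e^a)^i$. Apply lemma 6 to each of them and sum the series $\sum e^{-a\varrho}$. Together with (19), this gives
$$|\Lambda(G)|\le CvA\min\{1,\Omega\epsilon\},\tag{20}$$
which settles $\theta=1$.

For $0<\theta<1$, take a smooth compactly supported density $\varphi$ and put $\varphi_p=2^p\varphi(2^p\cdot)$. Then $G_\lambda$ is the uniformly convergent sum of $G_\lambda*\varphi_0$ and the functions $G_\lambda*(\varphi_p-\varphi_{p-1})$, $p\ge1$. The $i$th derivative of the $p$th piece is bounded by $C2^{p(i-\theta)}$. By (20),
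$$|\Lambda(G_\lambda)|\le Cv\sum_{p\ge0}2^{-p\theta}\min\{1,2^p\epsilon\}\le Cv\epsilon^\theta.\qquad\square$$

## 6. Proving main results for distributed algorithms

We decompose $\overline f_{D,\lambda}-f_\rho=\mathcal S-\mathcal A$, where
$$\mathcal S=\frac1N\sum_j\sum_{(x,y)\in D_j}(y-f_\rho(x))\,g_\lambda(\hat T_j)K_x,\qquad\mathcal A=\sum_jp_j\psi_\lambda(\hat T_j)f_\rho.$$

**Proposition 3.** *Under the assumptions of theorem 1, let $t\ge1$. With confidence at least $1-3e^{-t}$, both (15) and $\|\mathcal S\|_\lambda^2\le C\Gamma(\mathcal N(\lambda)+t)/N$ hold.*

**Proof.** Condition on the inputs and apply lemma 1(c) to $R^{-1/2}\mathcal S$. By (3),
$$\Sigma\preceq\frac{b^2}N\sum_jp_jR^{-1/2}\hat R_j^2\hat T_jR^{-1/2}.$$
We have $\hat R_j^2\hat T_j\preceq\hat R_j$ and $\lambda\hat R_j^2\hat T_j\preceq\hat R_j\hat T_j$. On the event (15), therefore,
$$\|\Sigma\|\le\frac{b^2\Gamma}N,\qquad\mathrm{Tr}\,\Sigma\le\frac{b^2}N\Big(\Gamma\mathcal N(\lambda)+\sum_jp_j\mathrm{Tr}(\hat R_j\hat T_j)\Big).$$
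Compute the last trace on the space $\mathcal H_1$ of proposition 1, using $\hat R_j\hat T_j\preceq1$, and on its complement, using $\hat R_j\hat T_j\preceq\hat T_j/\lambda$. The result is at most $2\mathcal N(\lambda)+2\,\mathrm{Tr}(R\hat T_j)$.

Finally, $\sum_jp_j\mathrm{Tr}(R\hat T_j)=\frac1N\sum_i\mathcal N_{x_i}(\lambda)$. Since $0\le\lambda\mathcal N_x(\lambda)\le1$, we have $Ee^{\lambda\mathcal N_x(\lambda)}\le e^{2\lambda\mathcal N(\lambda)}$. So this average is at most $2\mathcal N(\lambda)+t/(N\lambda)\le2\mathcal N(\lambda)+C\Gamma$ with confidence $1-e^{-t}$. The claim follows. □

For $r>1$, the fluctuations of $\mathcal A$ are controlled by a deterministic estimate.

**Lemma 7.** *If $r>1$, then $\|\psi_\lambda(\hat T)f_\rho\|_\lambda\le C_2(\lambda^r+\|\Delta\|)$ for a constant $C_2$.*

**Proof.** With $q=1+\|\Delta\|/\lambda$ we have $q^{-1}R\preceq\hat R\preceq qR$. If $\|\Delta\|\ge\lambda$, use $|\psi_\lambda(\sigma)|\le b\lambda/(\lambda+\sigma)$ and $\|R^{1/2}f_\rho\|\le U$ to get
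$$\|\psi_\lambda(\hat T)f_\rho\|_\lambda\le b\lambda\sqrt q\,\|\hat R^{1/2}f_\rho\|\le bU\lambda q\le2bU\|\Delta\|.$$
Otherwise $q\le2$, so $\hat R^s\preceq2R^s$ for $|s|\le1$. By (16) and (3),
$$\|\psi_\lambda(\hat T)f_\rho\|_\lambda\le2b\lambda^r\|R^{r-k-1/2}h_k\|+\sqrt2\,b\sum_{l=1}^k\lambda^{l-1/2}\|\Delta\|\,\|h_l\|.$$
Here $\|R^{r-k-1/2}h_k\|\le U$, and $\|h_l\|\le U\lambda^{-1/2}$ because $l\le r$. □

**Proof of theorem 1.** Take $t=\log(5/\delta)$, so that $\Gamma=C(1+\mathcal E^2/\lambda)$. On the event of proposition 3, $\|\mathcal S\|_\lambda\le C(\mathcal E+\mathcal E^2/\sqrt\lambda)$. It remains to bound $\mathcal A$.

Case 1: $1/2\le r\le1$. For normalized $w$, the Cauchy–Schwarz inequality and (3) give
$$\langle w,\mathcal A\rangle^2\le\langle w,\overline Rw\rangle\sum_jp_j\|\hat R_j^{-1/2}\psi_\lambda(\hat T_j)f_\rho\|^2\le\Gamma b^2\lambda^{2r}\Big\langle f_\rho,\sum_jp_j\hat R_j^{2r-1}f_\rho\Big\rangle.$$
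By concavity and (15), $\sum_jp_j\hat R_j^{2r-1}\preceq(\Gamma R)^{2r-1}$. Hence
$$\|\mathcal A\|_\lambda\le bU(\lambda\Gamma)^r\le C(\lambda^r+\mathcal E+\mathcal E^2),$$
and (10) follows.

Case 2: $r>1$. Proposition 2 bounds $\|E\mathcal A\|_\lambda$ by the first and last terms of (10). Let $Y_j=\psi_\lambda(\hat T_j)f_\rho$. Put $Y_j'=Y_j$ if $\|Y_j\|_\lambda>2C_2\lambda^r$, and $Y_j'=0$ otherwise. By lemma 7,
$$\|Y_j-Y_j'\|_\lambda\le2C_2\lambda^r,\qquad\|Y_j'\|_\lambda\le2C_2\|\Delta_j\|.$$
Lemma 1(b), applied to Hilbert–Schmidt operators, gives $\mathrm{Prob}[\|\Delta_j\|\ge u]\le2e^{-cn_ju^2}$. Thus the independent vectors $p_j(Y_j'-EY_j')$ satisfy the hypothesis of lemma 1(b) in the norm $\|\cdot\|_\lambda$, with $a_j=Cp_j/\sqrt{n_j}$. Since $\sum a_j^2=C^2/N$,
$$\|\mathcal A-E\mathcal A\|_\lambda\le4C_2\lambda^r+C\sqrt{t/N}$$
with confidence $1-2e^{-t}$. The total failure probability is at most $5e^{-t}=\delta$. □

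**Proof of corollary 1.** Since $\gamma\ge\alpha$, theorem 1 applies. By (9), the last term of (10) is at most $C\lambda^r$. Also $\mathcal N(\lambda)/N\le C\lambda^{2r}\le C\lambda$. Hence, with confidence $1-5e^{-t}$,
$$\|\overline f_{D,\lambda}-f_\rho\|_\lambda^2\le C\Big(\lambda^{2r}+\frac tN+\frac{t^2}{N^2\lambda}\Big).$$
This gives (12) for $t\le N\lambda_*$. Integrating over all $t$ gives the bound in expectation. □

## 7. Proving necessity of the restriction

We use throughout that the risk of (2) is at least the squared bias of one local estimator.

### 7.1. The worst case

Multiplying the kernel by a factor $s$ replaces $\psi_\lambda(\sigma)$ by $\psi_\lambda(s\sigma)$. Averaging over $s$ lets us work with a smooth residual.

**Lemma 8.** *Let $r>1$, and let $g_\lambda$ and $\theta$ be as in theorem 2. For all sufficiently small $\lambda,\varsigma>0$, there are a random variable $s\in[\frac12,1]$ and a number $\tau\in[\lambda/(4b),8b\lambda]$ with the following property. The function $F$ defined by $F(\frac{\sigma-\tau}{\sigma+\tau})=E\psi_\lambda(s\sigma)$, $0\le\sigma\le1$, satisfies*
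$$|F'(0)|\ge ca,\qquad|F'|\le Ca,\qquad|F''|\le Ca/\varsigma\ \text{ on }[-\tfrac12,\tfrac12],$$
*where $a=\varsigma^{\theta-1}$ and $c,C$ do not depend on $\lambda$ or $\varsigma$.*

**Proof.** Write $\tilde\psi(\sigma)=E\psi_\lambda(s\sigma)$. Then $F'=\tilde\psi'(\sigma)(\sigma+\tau)^2/(2\tau)$, and $[-\frac12,\frac12]$ corresponds to $\sigma\in[\tau/3,3\tau]$.

For $\theta=1$, give $s$ a fixed smooth density $\pi$ supported in $[\frac12,1]$. A change of variables shows that
$$\sigma^i\tilde\psi^{(i)}(\sigma)=(-1)^i\int\psi_\lambda(s\sigma)\,(s^i\pi(s))^{(i)}\,ds,\qquad i=1,2.$$
The weights have integral zero. By (3), $|\psi_\lambda(\sigma)-1|\le b\sigma/\lambda$ and $|\psi_\lambda(\sigma)|\le b\lambda/\sigma$. So both expressions are bounded by $C\min\{\sigma/\lambda,\lambda/\sigma\}$. Moreover, $\tilde\psi(\lambda/(4b))\ge3/4$ and $\tilde\psi(8b\lambda)\le1/4$. The mean value theorem supplies $\tau$ with $|\tilde\psi'(\tau)|\ge1/(16b\lambda)$, and the three bounds follow.

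For a Riesz mean, take $\tau=4\lambda/3$ and $s=\frac34(1-\varsigma u)$. Here $u$ has a smooth density supported in $[-1,1]$ and positive at $0$. Then
$$\tilde\psi(\tau y)=(\varsigma y)^\theta H\Big(\frac{1-y}{\varsigma y}\Big),\qquad H(\xi)=E\big[(\xi+u)^\theta;\ \xi+u>0\big].$$
The function $H$ is smooth, $H'$ and $H''$ are bounded, $H'(0)>0$, and $0\le H(\xi)\le(1+|\xi|)^\theta$. Differentiation gives the three bounds for $y\in[\frac13,3]$. The function $\tilde\psi(\tau y)$ vanishes for $y\ge3$ and has a bounded derivative for $y\le\frac13$. □

**Proof of theorem 2.** All pairs constructed below have $|y|\le1$ and satisfy
$$\sum_i\lambda_i^\alpha e_i(x)^2\le1\ \text{ for all }x,\qquad\sum_i\lambda_i^\beta\le1.\tag{21}$$
These imply $K(x,x)\le1$. They also imply (7) with $C_0=1$, because $\sigma/(\sigma+\mu)\le(\sigma/\mu)^s$ for $0\le s\le1$.

*Step 1: $\lambda\le C\lambda_*$ and $n\ge c\lambda_*^{-\alpha}$.* Let $K$ be supported on one point of mass $p$, with eigenvalue $\mu\le p^{1/\alpha}$. Take $y=f_\rho(x)=\mu^re_1(x)$. A local estimator has mean $E[\hat\sigma g_\lambda(\hat\sigma)]f_\rho$, where $\hat\sigma$ is the empirical eigenvalue.

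The factor $E[\hat\sigma g_\lambda(\hat\sigma)]$ is at most $1/2$ if $p=1$ and $\mu=\lambda/(2b)$. It is also at most $1/2$ if $p=1/(2bn)$ and $\mu=p^{1/\alpha}$, since then $\mathrm{Prob}[\hat\sigma\ne0]\le1/(2b)$. In both cases the risk is at least $\mu^{2r}/4$. This proves the two claims. It also proves the theorem for $r\le1$, where $\gamma=\alpha$. From now on $r>1$.

*Step 2: $\lambda\ge c\lambda_*$.* Suppose that $\lambda/\lambda_*\to0$ along a subsequence. Put $b_1=(2b)^{1/r}$. By (3), $\sigma g_\lambda(\sigma)^2\ge1/(4\sigma)$ for $\sigma\ge b_1\lambda$.

Take $k$ blocks, each consisting of two points of mass $1/(2k)$, and put $\mu=(2k)^{-1/\beta}$. Let $K$ vanish between blocks and equal $\varphi(x)\varphi(x')$ within a block, where $\varphi^2$ takes the values $k\mu$ and $\min\{k\mu,b_1n\lambda\}$. Each block has an eigenvalue $\mu'\in[\mu/2,\mu]$, so (21) holds. Let $y$ be an independent random sign. The risk equals
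$$\frac{k\mu'}N\,E\big[\hat\sigma g_\lambda(\hat\sigma)^2\big],$$
where $\hat\sigma$ is the empirical eigenvalue of one block. Along a further subsequence, one of two cases occurs.

- If $n\lambda_*^\beta\to\infty$, choose $k=o(n)$ with $k\lambda_*^\beta\to\infty$ and $k\lambda^\beta\to0$. Then $\hat\sigma/\mu'\to1$ in probability and $\mu'/\lambda\to\infty$. The risk is at least $ck/N$.
- If $n=\mathcal O(\lambda_*^{-\beta})$, then $n\asymp\lambda_*^{-\beta}$ by step 1. Choose $k=n$, so that $\mu\asymp\lambda_*$. With probability at least $1/(2e)$, a block is sampled exactly once, at its second point, and then $\hat\sigma=b_1\lambda$. The risk is at least $cn\mu/(N\lambda)$.

In both cases the risk divided by $\lambda_*^{2r}=\lambda_*^{-\beta}/N$ tends to infinity, a contradiction.

*Step 3: the main example.* Now $\lambda\asymp\lambda_*$. Suppose that (11) fails, so that $n\lambda^\gamma\to0$ along a subsequence. With $\nu=\min\{\beta,\omega\}/4$ and a small constant $c_3$, put
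$$q=\tfrac14\lambda^{\alpha-\beta},\qquad k=\big\lfloor\min\{c_3\lambda^{-\beta},nq\lambda^{2\nu}\}\big\rfloor,\qquad\epsilon^2=\frac k{nq}.$$
By step 1, $k\to\infty$. Also $\epsilon\asymp\min\{(n\lambda^\alpha)^{-1/2},\lambda^\nu\}$, and therefore
$$\lambda^{-\omega}\epsilon^{1+\theta}\to\infty.\tag{22}$$
Apply lemma 8 with $\varsigma=A\epsilon$, where $A$ is a large constant to be fixed below.

Let $P=2q$ if $r\le1+\alpha/2$, and $P=1/2$ otherwise. Put $\eta=q/P\le1/2$ and $\mu=(P/2)^{1/\alpha}$. Then
$$\iota:=\sqrt{\tau/\mu}\to0,\qquad\mu^{r-1}\tau\sqrt\eta\asymp\lambda^{r-\omega}.\tag{23}$$
Give each of the points $1,\dots,k$ mass $q/k$, and give the point $0$ mass $P-q$. Place the remaining mass on a point where the kernel vanishes.

For the rest of this proof, norms and inner products are those of $L^2_{\rho_X}$ on $\{0,\dots,k\}$. Let $u_0$ and $u_1$ be the indicators of $\{0\}$ and $\{1,\dots,k\}$, scaled to unit norm. Define
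$$e=\sqrt\eta\,u_1+\sqrt{1-\eta}\,u_0,\qquad v=\sqrt{1-\eta}\,u_1-\sqrt\eta\,u_0,\qquad L=\tau+(\mu-\tau)\,e\otimes e.$$
Note that $e$ is the constant $P^{-1/2}$. For each $s\in[\frac12,1]$, take the kernel with integral operator $sL$, and let $y=f_\rho(x)=2^{-r}\mu^re(x)$. Condition (6) holds with $U=1$. The two sums in (21) are at most $\mu^\alpha/P+\tau^\alpha k/q$ and $\mu^\beta+k\tau^\beta$. Both are at most $1$ when $c_3$ is small.

Let $W$ be multiplication by $W_x=\hat\rho(\{x\})/\rho_X(\{x\})-1$, where $\hat\rho$ is the empirical measure of one machine. Put $S=L^{1/2}(1+W)L^{1/2}$. The empirical operator is $sL(1+W)=L^{1/2}(sS)L^{-1/2}$. Pair the bias with $v$ and average over $s$. For some value of $s$, the norm of the bias is then at least
$$2^{-r}\mu^r\iota\,|E\langle v,F(X)e\rangle|,\qquad X=(S-\tau)(S+\tau)^{-1}.\tag{24}$$

*Step 4: an exact identity.* Put $J=\sqrt\tau L^{-1/2}$ and $B=(1+J^2+W)^{-1}$, so that $X=1-2JBJ$. We have $Je=\iota e$, and $J$ is the identity on $e^\perp$. For $\phi\perp e$, direct calculation gives
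$$2B\phi=\phi-BW\phi,\qquad X\phi=JBW\phi,\qquad(X-z_0)e=\iota'JBWe,\tag{25}$$
where $z_0=(1-\iota^2)/(1+\iota^2)\to1$ and $\iota'=2\iota/(1+\iota^2)$. Newton's interpolation formula reads
$$F(z)=F(0)+F[0,z_0]\,z+z(z-z_0)\chi(z),\qquad\chi(z)=\frac{F[z,z_0]-F[z,0]}{z_0}.$$
Since $v\perp e$, (25) yields
$$\frac{\langle v,F(X)e\rangle}{\iota'}=\frac{F[0,z_0]}2\big(\langle v,We\rangle-\langle BWv,We\rangle\big)+\langle JBWv,\chi(X)JBWe\rangle.\tag{26}$$
By lemma 8, on the domain of $F$,
$$|\chi|\le Ca,\qquad|\chi(z)-\chi(0)|\le Ca|z|/\varsigma,\qquad\chi(0)-F[0,z_0]=-F'(0)+o(a).\tag{27}$$

*Step 5: taking expectations.* The term $\langle v,We\rangle$ has mean zero. By Chernoff's bound, $W\succeq-\frac12$, and hence $\|B\|\le2$, outside an event of probability $(k+1)e^{-1/(8\epsilon^2)}$. This is smaller than every power of $\lambda$. We always have $\|B\|\le\iota^{-2}$ and $\|W\|\le k/q$. These bounds, as well as $a$, $\epsilon^{-1}$ and $\eta^{-1}$, are at most fixed powers of $1/\lambda$. So the exceptional event is negligible below.

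For random vectors, let $\mathcal O$ and $o$ refer to the root mean square norm. Put $\phi=Wu_1-\langle Wu_1,u_1\rangle u_1$, which is orthogonal to $u_0$, $u_1$ and $e$. Binomial moments give
$$E\|Wu_1\|^2=\epsilon^2\Big(1-\frac qk\Big),\qquad E\langle Wu_1,u_1\rangle^2\le\frac{\epsilon^2}k,\qquad E\|Wu_0\|^2\le\frac{2\eta\epsilon^2}k,$$
and $E\|W\phi\|^2\le4EW_1^4\le16\epsilon^4$. Hence $E\|\phi\|^2=(1+o(1))\epsilon^2$, and both $Wv/\sqrt{1-\eta}$ and $We/\sqrt\eta$ equal $\phi+o(\epsilon)$.

By (25), both $B\phi$ and $JB\phi$ equal $\phi/2+\mathcal O(\epsilon^2)$, and $X\phi=\mathcal O(\epsilon^2)$. By (27), $\|(\chi(X)-\chi(0))\phi\|\le Ca\|X\phi\|/\varsigma$. Substitution in (26) gives
$$\frac{E\langle v,F(X)e\rangle}{\iota'\sqrt{\eta(1-\eta)}}=\frac{\epsilon^2}4\big(-F'(0)+\mathcal O(a/A)+o(a)\big),$$
where the constant in $\mathcal O(a/A)$ does not depend on $A$.

Fix $A$ so large that $F'(0)$ dominates. By (23) and (24), the bias is then at least $c\lambda^{r-\omega}\epsilon^{1+\theta}$. By (22), this is not $\mathcal O(\lambda_*^r)$, a contradiction. □

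### 7.2. Individual regression functions

**Proof of theorem 3.** Here $\alpha=\beta$ and $\gamma=\beta+r-1$, so sufficiency is corollary 1.

For necessity, we return to the notation of sections 4 and 5 and let constants depend on $\rho$. Suppose that $mN^{-(r+1)/(2r+\beta)}\to\infty$ along a subsequence. Equivalently,
$$\frac{\lambda^{1-\beta}/n}{\lambda^r}\to\infty.\tag{28}$$
Put $h=L_K^{r-1}u_\rho\ne0$, so that $\langle f_\rho,\varphi\rangle=\int h\varphi\,d\rho_X$ for $\varphi\in\mathcal H_K$. Let $\ell_1=\lambda/(2b)$, and let $\Pi$ be the spectral projection of $\hat T$ for $[0,\ell_1]$. We have $\psi_\lambda\ge0$ everywhere and $\psi_\lambda\ge\frac12$ on $[0,\ell_1]$. Therefore
$$\|h\|_\rho\,\|E\psi_\lambda(\hat T)f_\rho\|_\rho\ge E\langle f_\rho,\psi_\lambda(\hat T)f_\rho\rangle\ge\tfrac12E\|\Pi f_\rho\|^2.$$
It suffices to show that $\lambda^{-r}E\|\Pi f_\rho\|^2\to\infty$. Let $\ell=\kappa\ell_1$, with a small constant $\kappa\in(0,1)$ to be fixed.

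Case 1: $n\ge\ell^{-\beta}$. Let $\zeta=\Delta h_1=\frac1n\sum\xi_i$. By example 3 and $\|h_1\|_\rho\ge\|f_\rho\|_\rho/2$, for large $N$,
$$v_\ell:=E\langle\zeta,R(\ell)\zeta\rangle\ge\frac{(c\ell^{-\beta}-1)\|h_1\|_\rho^2}n\ge\frac{c'\ell^{-\beta}}n.$$
In the next expectation, only third order terms with three equal indices survive:
$$E\langle R(\ell)\zeta,(\hat T+\ell)R(\ell)\zeta\rangle=v_\ell+\frac1{n^2}E\langle R(\ell)\xi_1,(K_{x_1}\otimes K_{x_1}-T)R(\ell)\xi_1\rangle\le(1+C_0)v_\ell.$$
The Cauchy–Schwarz inequality now gives $E\langle\zeta,\hat R(\ell)\zeta\rangle\ge v_\ell/(1+C_0)$. Lemma 5, applied with $\ell_1$ in place of $\lambda$, gives $E\langle\zeta,\hat R(\ell_1)\zeta\rangle\le C\ell_1^{-\beta}/n$. The constants so far do not depend on $\kappa$.

Comparing the scalar functions shows that $\Pi\succeq\ell\hat R(\ell)-2\ell\hat R(\ell_1)$. For a sufficiently small fixed $\kappa$ we obtain $E\|\Pi\zeta\|^2\ge c\lambda^{1-\beta}/n$.

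Apply $\Pi$ to (16). On the range of $\Pi$ we have $\hat T+\lambda\preceq2\lambda$. By lemma 5, the terms with $l\ge2$ have mean square at most $C\lambda^{3-\beta}/n$, and the term $\Pi(\hat T+\lambda)^kh_k$ has mean square at most $C\lambda^{2r-1}\le C\lambda^r$. By (28), both are negligible compared with $\lambda^{1-\beta}/n$. Hence $E\|\Pi f_\rho\|^2\ge c\lambda^{1-\beta}/n$, as required.

Case 2: $n<\ell^{-\beta}$. We use Bakhvalov's bump construction (see [17]). Partition $[0,1]^d$ into cubes $Q$ of side $\varsigma\asymp\lambda^{1/(2s)}$, small enough that each has mass at most $1/(2n)$. Let $\varphi_Q$ be the rescaled copy, supported inside $Q$, of a fixed smooth nonnegative bump. Approximating $h$ times the density in $L^1$ by continuous functions shows that $\sum_Q|\int h\varphi_Q\,d\rho_X|$ tends to a positive multiple of $\int|h|\,d\rho_X$.

Let $\varphi=\sum\pm\varphi_Q$, summed over the cubes that contain no sample point, with the signs of $\int h\varphi_Q\,d\rho_X$. Each cube is empty with probability at least $\frac12$, so $E\langle f_\rho,\varphi\rangle\ge c$. Interpolation between integer Sobolev orders gives $\|\varphi\|\le C\varsigma^{-s}\le C\lambda^{-1/2}$.

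Since $\hat T\varphi=0$, we have $\langle f_\rho,\varphi\rangle=\langle\Pi f_\rho,\varphi\rangle$. Hence $E\|\Pi f_\rho\|^2\ge c\lambda$, which suffices because $r>1$. □

## References

[1] Aleksandrov A B and Peller V V 2010 Operator Hölder–Zygmund functions *Adv. Math.* **224** 910–66

[2] Bhatia R 1997 *Matrix Analysis* (New York: Springer)

[3] Caponnetto A and De Vito E 2007 Optimal rates for the regularized least-squares algorithm *Found. Comput. Math.* **7** 331–68

[4] DeVore R, Kerkyacharian G, Picard D and Temlyakov V 2006 Approximation methods for supervised learning *Found. Comput. Math.* **6** 3–58

[5] Fischer S and Steinwart I 2020 Sobolev norm learning rates for regularized least-squares algorithms *J. Mach. Learn. Res.* **21**

[6] Gross D 2011 Recovering low-rank matrices from few coefficients in any basis *IEEE Trans. Inf. Theory* **57** 1548–66

[7] Guo Z C, Lin S B and Zhou D X 2017 Learning theory of distributed spectral algorithms *Inverse Problems* **33** 074009

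[8] Hsu D, Kakade S M and Zhang T 2012 A tail inequality for quadratic forms of subgaussian random vectors *Electron. Commun. Probab.* **17** no 52

[9] Krieg D 2019 Optimal Monte Carlo methods for $L^2$-approximation *Constr. Approx.* **49** 385–403

[10] Lin J and Cevher V 2020 Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms *J. Mach. Learn. Res.* **21** (arXiv:1801.07226)

[11] Lin S B, Guo X and Zhou D X 2017 Distributed learning with regularized least squares *J. Mach. Learn. Res.* **18** (arXiv:1608.03339)

[12] Lin S B, Wang D and Zhou D X 2020 Distributed kernel ridge regression with communications *J. Mach. Learn. Res.* **21** (arXiv:2003.12210)

[13] Lin S B and Zhou D X 2018 Distributed kernel-based gradient descent algorithms *Constr. Approx.* **47** 249–76

[14] Meng J Y, Mao Y and Guo Z C 2026 Generalization analysis of distributed kernel-based robust gradient descent algorithms (arXiv:2609.11712)

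[15] Mourtada J and Rosasco L 2022 An elementary analysis of ridge regression with random design (arXiv:2203.08564)

[16] Mücke N and Blanchard G 2018 Parallelizing spectrally regularized kernel algorithms *J. Mach. Learn. Res.* **19** (preprint version arXiv:1610.07487)

[17] Novak E 1988 *Deterministic and Stochastic Error Bounds in Numerical Analysis* (Berlin: Springer)

[18] Pinelis I 1994 Optimum bounds for the distributions of martingales in Banach spaces *Ann. Probab.* **22** 1679–706

[19] Rosenblatt J and Nadler B 2016 On the optimality of averaging in distributed statistical learning *Inf. Inference* **5** 379–404

[20] Rudi A, Camoriano R and Rosasco L 2015 Less is more: Nyström computational regularization *Advances in Neural Information Processing Systems* **28**

[21] Shang Z and Cheng G 2017 Computational limits of a distributed algorithm for smoothing spline *J. Mach. Learn. Res.* **18**

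[22] Tsybakov A B 2009 *Introduction to Nonparametric Estimation* (New York: Springer)

[23] Zhang Y, Duchi J and Wainwright M 2015 Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates *J. Mach. Learn. Res.* **16** 3299–340
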